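# The three growth rates of Hamming-coherence for bounded twin-width matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hamming-coherence of a binary matrix is the least total Hamming distance between consecutive rows, over all row orderings. Kozma, Lee and Opler showed that it is $O(n\log n)$ for $n\times n$ matrices of bounded twin-width, and that this can be tight. We ask which classes of matrices need the logarithm.

We answer this for all classes of bounded twin-width that are closed under deleting, repeating and permuting rows and columns. The worst-case coherence is $O(n)$, $\Theta(n\log n/\log\log n)$ or $\Theta(n\log n)$. All three rates occur, and six explicit families of matrices decide which one applies.

Our upper bounds hold column by column. Consequently, every hereditary graph class of bounded twin-width has contiguity $O(1)$, $\Theta(\log n/\log\log n)$ or $\Theta(\log n)$. We also determine which proper permutation classes have traveling salesman tours of bounded length in the unit square.

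## 1 Introduction

If consecutive rows of a binary matrix $M$ differ in few places, each entry of a product $Mv$ can be obtained cheaply from the previous one [3]. With the best row ordering, the cost of these updates is the *row-Hamming-coherence* $\mathcal H^r(M)$, the minimum sum of Hamming distances between consecutive rows.

Kozma, Lee and Opler [13] used this method for matrices of bounded twin-width. They proved that $\mathcal H^r(M)\in O_d(n\log n)$ for twin-width $d$, and gave a recursive construction with coherence $\Omega(n\log n)$. Identity and triangular matrices, on the other hand, have linear coherence. This raises two questions: what structure causes the logarithm, and can a class pay only part of it? We show that exactly one intermediate rate exists, and we list the structures responsible for each rate.

*Twin-width and alternation.* A matrix has *twin-width* at most $d$ if its rows and columns can be merged, two blocks at a time, into one row block and one column block, so that every block always forms non-constant cells with at most $d$ blocks of the other kind [7].

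The *alternation* of a column in a row ordering is the number of consecutive pairs of rows on which it differs. Thus $\mathcal H^r(M)$ minimizes the sum of the alternations. Let $\operatorname{alt}(M)$ minimize their maximum. For an $n\times n$ matrix, $\mathcal H^r(M)\le n\operatorname{alt}(M)$.

A *class* is a set of binary matrices closed under deleting, repeating and permuting rows and columns. These operations do not increase twin-width. A matrix *contains* $P$ if $P$ can be obtained from it by these operations and by complementing some columns.

*The six patterns.* Take the complete binary tree of height $h$ and a word $\sigma\in\{0,1\}^4$. The matrix $M_h(\sigma)$ has a row for each internal node $u$ and a column for each leaf $x$. The entry is $\sigma_1,\sigma_2,\sigma_3$ or $\sigma_4$ according as $x$ lies left of the subtree of $u$, under its left child, under its right child, or right of the subtree. Put

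$$T_h=M_h(0110),\qquad U_h=M_h(0101),\qquad S_h=[\,M_h(1000)\mid M_h(1110)\,].$$

For the other three patterns, take the complete $(h+1)$-ary search tree with $h$ levels and $h$ keys per node. The rows are the keys. There is a column for each nonempty proper prefix of the key order, and one *marker* column for each node $u$. The marker is the indicator of:

- in $B^1_h$, the keys of $u$;
- in $B^2_h$, the keys of the proper descendants of $u$;
- in $B^3_h$, the keys of $u$ together with all keys smaller than the entire subtree of $u$.

In each family, larger patterns contain smaller ones. A class *contains a family* if, for every $h$, some member contains the pattern of size $h$.

*Our results.*

**Theorem 1.** *Let $\mathcal C$ be a class of bounded twin-width. The maxima of $\mathcal H^r$ and $\operatorname{alt}$ over its $n\times n$ members are as follows, and all three cases occur.*

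| Families contained in $\mathcal C$ | $\mathcal H^r$ | $\operatorname{alt}$ |
|---|---|---|
| none of the six | $O(n)$ | $O(1)$ |
| some $B^i$, but none of $T,U,S$ | $\Theta(n\log n/\log\log n)$ | $\Theta(\log n/\log\log n)$ |
| $T$, $U$ or $S$ | $\Theta(n\log n)$ | $\Theta(\log n)$ |

In particular, if the columns of such a class can be given $o(\log n/\log\log n)$ alternations on average, then they can all be given a bounded number. Column-Hamming-coherence is classified by transposition.

Theorem 1 follows from the next three statements and the general bound $\operatorname{alt}(M)\in O_d(\log n)$, which we recover in §5.

**Theorem 2.** *If $M$ has twin-width at most $d$ and contains none of the six patterns of size $h$, then $\operatorname{alt}(M)\in O_{d,h}(1)$.*

**Theorem 3.** *If an $n\times n$ matrix $M$ has twin-width at most $d$ and contains none of $T_h,U_h,S_h$, then $\operatorname{alt}(M)\in O_{d,h}(\log n/\log\log n)$.*

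**Theorem 4.** *A class containing $T$, $U$ or $S$ has $n\times n$ members of coherence $\Omega(n\log n)$. A class containing some $B^i$ has $n\times n$ members of coherence $\Omega(n\log n/\log\log n)$. The class generated by the matrices $B^1_h$ has bounded twin-width and alternation $O(\log n/\log\log n)$.*

The last sentence supplies the middle case. Identity matrices and the construction of [13] supply the other two.

The *contiguity* of a graph is the least $k$ such that, in some vertex ordering, every neighborhood is a union of at most $k$ intervals.

**Corollary 1.** *In a hereditary graph class of bounded twin-width, the maximum contiguity of a graph on at most $n$ vertices is $O(1)$, $\Theta(\log n/\log\log n)$ or $\Theta(\log n)$. The patterns contained in the adjacency matrices decide the case, as in Theorem 1.*

**Corollary 2.** *Let $\Pi$ be a proper permutation class. Consider sets of at most $n$ points in the unit square whose coordinate orders form a permutation in $\Pi$. The worst-case length of a shortest tour is $\Theta(\log n)$ if $\Pi$ contains the class of $231$-avoiding permutations or one of its symmetries. Otherwise it is $O(1)$.*

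*Structure of the paper.* In §2 we extract the patterns from large trees. In §3 we cut a contraction tree into pieces governed by a few chains of columns. We prove Theorem 2 in §4 and Theorem 3 in §5. Theorem 4 and the corollaries are proved in the appendices.

*Related work.* Orderings of low alternation go back to Welzl [14]; see [5] for their use in graph classes. Crespelle and Gambette [8] proved that cographs have contiguity $\Theta(\log n)$. The rate $\log n/\log\log n$ is known for a different parameter, the linearity of cographs [9]. Berendsohn, Kozma and Opler [2] proved the tight $O(\log n)$ bound for tours of pattern-avoiding point sets, so the new part of Corollary 2 is the bounded case. We know of no earlier classification of these growth rates.

We use a structure theorem of Atminas [1] and the short contraction sequences of [6]. The idea of cutting a contraction tree where a rank drops comes from Gajarský, Pilipczuk and Toruńczyk [10].

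Linear-time matrix-vector products for bounded twin-width are available by other means [4]. Our results determine what row orderings can achieve.

## 2 Finding the patterns

We write $y(a)$ for the entry in row $a$ and column $y$. An *$(m,H)$-tree* in $M$ is a complete ordered $m$-ary tree of height $H$, with a row $a_e$ on each edge $e$ and a column $y_u$ on each node $u$. A *subtree* consists of chosen nodes joined by downward paths that leave each chosen node through different edges. Each path inherits the row of its first edge.

Let $e$ be an edge going down from $p$. A node $u$ has one of seven *positions* relative to $e$. It equals $p$, or it is a proper ancestor of $p$, or it is:

- $(\alpha)$ incomparable with $p$ and to its left;
- $(\lambda)$, $(\omega)$, $(\rho)$ reached from $p$ through an edge left of $e$, through $e$, or through an edge right of $e$;
- $(\beta)$ incomparable with $p$ and to its right.

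Subtrees preserve positions. A tree is *homogeneous* if $y_u(a_e)$ depends only on the position. In that case the five Greek letters also denote the corresponding values, and $\alpha\lambda\omega\rho\beta$ is the *word* of the tree.

The next lemma is a standard form of tree indiscernibility (cf. [12]).

**Lemma 1.** *For every $k$ there is an $m$ such that every $(m,m)$-tree has a homogeneous $(k,k)$-subtree.*

*Proof.* Choose $H$ large in terms of $k$, then $m$ large in terms of $H$, and use only the top $H$ levels. Write nodes as words over $[m]$, and name each edge by its lower end $v$.

Color each tuple $(Q_1,\dots,Q_H)$ of two-element subsets of $[m]$ by the list of all entries $y_u(a_v)$ for which the $i$-th letters of $u$ and $v$ lie in $Q_i$. The product Ramsey theorem gives a large alphabet for each level, over which $y_u(a_v)$ depends only on the lengths of $u,v$ and the signs of the differences $u_i-v_i$.

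Keep $k$ children of each node, so that on each level the last letters increase from left to right. Now $y_u(a_e)$ depends only on the position and on the depths of $p$, $u$ and their lowest common ancestor. By Ramsey's theorem for triples, there is a large set of depths within which only the relative order of these three depths matters.

Finally, take a $(k,k)$-subtree whose nodes have depths in this set, increasing in preorder. In it, the position determines the relative order of the three depths. ∎

From now on fix $h$, put $k=2h+5$, and take $m$ from Lemma 1.

**Lemma 2.** *If $M$ has a homogeneous $(k,k)$-tree whose word is not monotone, then $M$ contains $T_h$ or $U_h$.*

*Proof.* If $\alpha=\beta$, some middle letter differs from them; select that position twice. If $\alpha\ne\beta$, select two middle positions whose values are $\beta$ and $\alpha$, in this order. Together with $\alpha$ and $\beta$, the selection spells $0110$, $0101$, or the complement of one of these.

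Build a binary tree from the top. At a node $p$, use the row on its third edge $e$. As children of $p$, take two incomparable descendants, at most two levels lower, in the selected positions relative to $e$. After $h$ rounds, these rows and the columns at the leaves form the required pattern, up to complementation. ∎

Define the *rank* of a set $Y$ of columns as follows. Every nonempty set has rank at least $0$. The rank is at least $r+1$ if there are subsets $Y_1,\dots,Y_m\subseteq Y$ of rank at least $r$, rows $a_1,\dots,a_m$ and a bit $\gamma$, such that $a_i$ equals $\gamma$ on $Y_i$ and $1-\gamma$ on every other $Y_j$. Rank is monotone under inclusion.

**Lemma 3.** *If $M$ contains neither $T_h$ nor $U_h$, every set of columns has rank less than $m$.*

*Proof.* A set of rank at least $m$ unfolds into an $(m,m)$-tree, where each node carries any column of its set. A homogeneous subtree has $\lambda=\rho\ne\omega$, so Lemma 2 applies. ∎

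A set $Y$ of columns is a *chain* on a row set $Z$ if their supports in $Z$ are nested. Order $Z$ by the number of ones in $Y$. Rows are *tied* exactly when they agree on $Y$. Every cut between consecutive tie classes is realized by a column of $Y$.

A *comb* of height $0$ is a row of $Z$. A comb of height $r+1$ consists of rows $a_i$ and combs $F_i$ of height $r$ in the strict order

$$a_1<F_1<a_2<\dots<a_m<F_m,$$

together with a column of $M$ that takes one value on all $a_i$ and the other value on all rows of all $F_i$.

**Lemma 4.** *If $M$ contains none of the six patterns of size $h$, no chain has a comb of height $m$.*

*Proof.* Such a comb is an $(m,m)$-tree, with the rows $a_i$ on the edges and arbitrary columns at the leaves. Pass to a homogeneous $(k,k)$-subtree. After complementing if necessary, $y_u$ is $1$ on the edges leaving $u$ and $0$ on all lower edges. By Lemma 2 the word is monotone. There are two cases.

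*Case 1: $\alpha=\lambda$ and $\rho=\beta$.* Use the first $2h+1$ edges at each node, the even ones as keys and the odd ones for children. The top $h$ levels form a search tree, and the chain provides all prefix columns up to complementation. The column $y_u$ equals $\beta$ on the keys smaller than the subtree of $u$, and $\alpha$ on the larger ones. For $(\beta,\alpha)=(0,0),(1,1),(1,0)$ we obtain $B^1_h,B^2_h,B^3_h$, respectively. For $(0,1)$ we obtain $B^3_h$ by reversing the order.

*Case 2: otherwise.* Monotonicity gives $\alpha\ne\beta$ and $\lambda=\omega=\rho$. Form a binary tree of height $h$ by using two of the first three edges at each node for children, and the remaining edge for the row. The columns $y_x$ at its leaves give $M_h(1000)$ or $M_h(1110)$ up to complementation, whichever edge carries the row.

For each leaf $x$, also take the chain column that is $1$ exactly on the rows greater than the row entering $x$. These columns give $M_h(1000)$ if we always use the first edge for the row, and $M_h(1110)$ if we always use the third. One of the two choices yields $S_h$. ∎

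## 3 Cutting the contraction tree into pieces

We need two known results.

**Lemma 5 ([6]).** *For every $d$ there is a $D$ with the following property. A matrix of twin-width at most $d$, with at most $n$ rows and $n$ columns, has partitions of its rows and of its columns at levels $0,\dots,L$, where $L\in O_d(\log n)$, such that:*

- *level $0$ has one block of each kind, and level $L$ consists of singletons;*
- *each block above level $L$ is a union of at most two blocks of the next level;*
- *each block forms non-constant cells with at most $D$ blocks of its level.*

This is the parallel contraction sequence of logarithmic length from [6], applied to the bipartite graph of the matrix. Each part is intersected with the rows and with the columns.

A row block and a column block of the same level are *adjacent* if their cell is non-constant. Distances between blocks refer to this graph, which has maximum degree at most $D$. The column blocks, taken with their levels, form a rooted *column tree*. We will often use that two columns of a block $B$ agree outside the row blocks adjacent to $B$.

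**Lemma 6 ([1, Theorem 2.1]).** *Suppose that no $m\times m$ submatrix, in any order, is an identity matrix or its complement. Then the rows and the columns can each be partitioned into $O_m(1)$ sets, so that every column set is a chain on every row set.*

By first removing duplicates, we may keep equal rows in the same set.

**Lemma 7.** *Let $M$ have twin-width at most $d$ and contain neither $T_h$ nor $U_h$. For some $c=c(d,h)$, the column tree can be partitioned into connected* pieces *with the following properties.*

1. *Every root-to-leaf path meets at most $c$ pieces.*
2. *Each piece $P$ comes with a partition of all rows into at most $c$* groups. *Rows that agree on the top block of $P$ lie in the same group.*
3. *For each group $G$, the top block of $P$ has a subset $Y_{P,G}$ that meets every block of $P$ and is a union of at most $c$ chains on $G$.*

*Proof.* We work in rounds, starting at the root. Suppose that a round starts at a block $B$ of rank $r$. Examine the blocks of rank $r$ in its subtree by decreasing level. Select a block if it is disjoint from all previously selected blocks and no row is non-constant both on it and on a previously selected block. At least one block is selected.

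The round creates two kinds of pieces. The *main piece* consists of the nodes of this subtree that have at least two selected blocks at or below them, if there are such nodes. For each selected block $C$, the nodes having only $C$ at or below them form a *path piece*. Each remaining maximal subtree starts a new round.

*Properties 2 and 3.* A path piece needs one group and one column of $C$.

For the main piece, color the selected blocks alternately $0,1$ from left to right. Every block of the piece contains both colors. Each row is non-constant on at most one selected block. Let $G_0$ consist of the rows that are constant on every block of color $0$, and let $G_1$ consist of the other rows. The rows of $G_1$ are then constant on every block of color $1$.

Let $Y_i$ contain one column from each block of color $i$. An $m\times m$ identity or complemented identity in $M[G_i,Y_i]$ would give $B$ rank at least $r+1$. Hence Lemma 6 splits $G_i$ into boundedly many groups, on each of which $Y_i$ is a union of boundedly many chains.

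*Property 1.* Along a root-to-leaf path, the ranks of the starting blocks do not increase, and they are less than $m$ by Lemma 3. Suppose that consecutive rounds start at $B_1,\dots,B_s$, all of the same rank. Let $t$ be the level of $B_s$.

For $j<s$, the subtree of $B_{j+1}$ has no block selected in round $j$. So $B_s$ was rejected in that round because some row is non-constant both on $B_s$ and on a selected block $C_j$ of level at least $t$. The level-$t$ ancestor of $C_j$ is therefore within distance two of $B_s$. It lies in $B_j$ but not in $B_{j+1}$, so these ancestors are distinct for distinct $j$.

Thus $s\le D^2+1$. Each round contributes at most two pieces to the path, for a total of at most $2m(D^2+1)$. ∎

## 4 Bounded alternation

Throughout this section, $M$ satisfies the hypotheses of Theorem 2. Enlarge $c$ so that $c\ge\max(24m+4,D+1)$.

We build the row ordering by *steps*, each of which replaces a set of rows by an ordered partition of it. The steps form a tree, and a *branch* is a downward path in this tree.

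The *cost* of a column on an ordered partition is the least number of intervals of parts into which the partition can be divided, so that each interval is a single part or the column is constant on it. Costs are submultiplicative under refinement. A step is *tame* if every column of $M$ has cost at most $c$ on it. In particular, a step with at most $c$ parts is tame.

Sorting by a chain need not be tame, since other columns may alternate often along the chain. The next lemma repairs this.

**Lemma 8.** *Let $Y$ be a chain on $Z$. Then $Z$ can be refined by tame steps, at most $2m$ on each branch, until the rows in each part agree on $Y$. Each step is of one of two kinds:*

- *a* regular step, *which separates no tied rows;*
- *a* marker step, *which splits the current set according to a column $z$ that stays non-constant on this set after any $D$ tie classes are deleted.*

*Proof.* The *height* of a row set is the largest height of a comb in it, or $-1$ if it is empty. Let $Z$ have height $r$, so $r<m$ by Lemma 4. We show that after two steps every part either lies in a tie class or has height less than $r$. Iterating this proves the lemma.

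Call an interval $J$ of tie classes *low* if some column $z$ splits it into two sets, possibly empty, of height less than $r$. Scanning from the left, let $J_1$ be the longest low initial interval, possibly empty, and let $E_1$ be the next tie class. Define $J_2,E_2,\dots$ in the same way on the remainder. Our first step is the regular partition $(J_1,E_1,J_2,E_2,\dots)$, with empty parts omitted.

To see that it is tame, put $W_i=J_i\cup E_i$ and fix any column $y$. By maximality of $J_i$, every $W_i$ except possibly the last contains a comb of height $r$ on which $y$ is constant.

Suppose that $y$ has cost greater than $12m+2$ on $(W_1,W_2,\dots)$. Go through an optimal division into intervals, and whenever possible pick a row on which $y$ differs from its value on the last row picked. This never fails twice in succession. We obtain $6m+1$ rows, from distinct sets $W_i$ in increasing order, on which $y$ alternates.

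Divide the first $6m$ rows into consecutive triples. In each triple, the first two rows exhibit both values of $y$, and the set $W_i$ of the third contains a comb of height $r$ on which $y$ is constant. Among these $2m$ combs, $m$ have the same value. Precede each of them by the row of the opposite value among the first two of its triple. This is a comb of height $r+1$, a contradiction. So the cost of $y$ on our step is at most $2(12m+2)\le c$.

The parts $E_i$ are finished. For $J_i$, take a column $z$ witnessing that it is low. If splitting by $z$ is a marker step, perform it. Otherwise $z$ is constant outside at most $D$ tie classes. Make each of them a part, and make the remainder one more part. This step is regular and tame, and the remainder has height less than $r$. ∎

*Proof of Theorem 2.* Begin with all rows in one part. Process the pieces of Lemma 7 in increasing order of the levels of their top blocks.

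To process $P$, split every current part by the groups of $P$. Inside a group $G$, apply Lemma 8 successively to the chains of $Y_{P,G}$. This takes at most $c'=1+2mc$ steps on each branch, all tame. Only marker steps can separate rows that agree on the top block of $P$.

Fix a column $y$. Let $P_1,\dots,P_g$, where $g\le c$, be the pieces on the path from the root to the leaf $\{y\}$. The piece $P_1$ is processed first, and afterwards $y$ has cost at most $c^{c'}$. After $P_g$, the column $y$ is constant on every part, because $y\in Y_{P_g,G}$ for all $G$. Its cost at that time bounds its final alternation.

It therefore suffices to show that its cost grows by a bounded factor during each *phase*, which runs from the end of $P_i$ to the end of $P_{i+1}$.

Let $B$ be the last block of $P_i$ on the path, let $t$ be its level, and let $\mathcal A$ be the set of at most $D$ row blocks adjacent to $B$. Let $Z$ be a part at the start of the phase. Some column of $B$ is constant on $Z$, so

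$$y\text{ is constant on }Z\setminus\textstyle\bigcup\mathcal A. \tag{1}$$

Call a step *significant* if it separates two rows of the same block $A\in\mathcal A$.

*Each branch has boundedly many significant steps in the phase.* Fix $A\in\mathcal A$. The top blocks of the pieces in this phase have level at most $t+1$. Call such a piece *near* if its top block meets a level-$t$ column block within distance three of $A$. There are at most $D+D^3$ such column blocks. Each meets at most $c$ top blocks of level at most $t$, and at most two of level $t+1$. Hence there are boundedly many near pieces, and each contributes at most $c'$ steps to a branch.

Now let $P$ be a piece of the phase that is not near. In every level-$t$ row block within distance two of $A$, all rows agree on the top block of $P$. So only a marker step of $P$ can separate rows of $A$, and its column $z$ lies in a block $B'$ adjacent to $A$.

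Suppose that an earlier marker step on the same branch used a column $z'\in B'$. Then $z'$ is constant on the current set. Hence $z$ is constant there outside the at most $D$ row blocks adjacent to $B'$. Within each of those blocks, the rows are tied. This contradicts the definition of a marker step.

Thus, on any branch, the pieces that are not near contribute at most one step separating $A$ for each $B'$, and at most $D$ such steps altogether.

*Bounding the cost.* Put $F(-1)=1$ and $F(j)=D+1+Dc\,F(j-1)$. Let $Z'\subseteq Z$ arise during the phase, and suppose that every branch from $Z'$ has at most $j$ significant steps in the phase. We claim that $y$ has cost at most $F(j)$ on the partition of $Z'$ at the end of the phase.

For each $A\in\mathcal A$ that meets $Z'$, follow the set $Z'\cap A$ downward. Stop at the first set that undergoes a significant step, or at the end of the phase. This gives at most $D$ stopping sets, any two of which are equal or disjoint. By (1), $y$ is constant on the at most $D+1$ intervals outside them.

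A stopping set is either a single final part, or it undergoes a tame step after which each branch has at most $j-1$ significant steps. By induction, it has cost at most $cF(j-1)$. The claim follows, and with it the theorem. ∎

## 5 The intermediate rate

We first isolate a consequence of Theorem 2.

**Lemma 9.** *If $M$ has twin-width at most $d$, does not contain $S_h$, and its columns form a union of $q$ chains, then $\operatorname{alt}(M)\in O_{d,h,q}(1)$.*

*Proof.* The columns of $M$ and their complements lie in $2q$ chains. Each of the other five families has arbitrarily large sets of pairwise incomparable columns:

- in $T$ and $U$, the leaves that are left children;
- in $B^1$ and $B^2$, the markers of the children of the root;
- in $B^3$, the markers along the leftmost path, which form an identity matrix with the last keys of these nodes.

So $M$ avoids all six patterns of some size bounded in terms of $h$ and $q$. Apply Theorem 2. ∎

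An edge between two rows *crosses* a column if the rows differ in that column. If a spanning tree on the rows has at most $K$ edges crossing each column, then its preorder has alternation at most $2K$ in each column.

*Proof of Theorem 3.* Take the pieces of Lemma 7, and divide the levels into *windows* of length $s=\lceil\frac12\log_2\log_2 n\rceil$. The last window may be shorter. Represent each row block by its first row in some fixed ordering.

Consider a window from level $t$ to level $t'$, and a row block $A$ of level $t$. Let $R_A$ consist of the representatives of the level-$t'$ blocks inside $A$. It has at most $2^s$ rows, including the representative of $A$. We place a path on each $R_A$. Over all windows, these paths form a spanning tree on the rows.

To choose the path, consider the at most $D$ pieces that contain a column block adjacent to $A$. Split $R_A$ into at most $c^D$ sets according to the groups of these pieces. On each set, the corresponding sets $Y_{P,G}$ together form at most $cD$ chains. By Lemma 9, the set has an ordering in which all these columns have bounded alternation. Concatenate the orderings.

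Fix a column $y$, and let $B$ and $B'$ be its blocks at levels $t$ and $t'$. In this window, only the at most $D$ paths with $A$ adjacent to $B$ can cross $y$.

If $B$ and $B'$ lie in the same piece $P$, then $B'$ contains a column of $Y_{P,G}$ for each $G$. Such a column differs from $y$ on at most $D$ rows of $R_A$, one for each row block adjacent to $B'$. So $y$ is crossed $O_{d,h}(1)$ times in this window.

If $B$ and $B'$ lie in different pieces, then $y$ is crossed at most $D2^s$ times. This happens in at most $c$ windows. The total is

$$O_{d,h}(L/s+2^s)=O_{d,h}(\log n/\log\log n).\qquad∎$$

With $s=1$ the same tree needs no pieces, and it crosses each column at most $DL$ times. This gives the general bound $\operatorname{alt}(M)\in O_d(\log n)$.

## 6 Conclusions

For classes of bounded twin-width closed under deletion, repetition and permutation, Hamming-coherence is either $O(n)$ or has one of two superlinear growth rates. Six patterns decide the case, and they also decide the growth of the maximum alternation.

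Our constants come from Ramsey theory, and we have not tried to optimize them. Two questions remain open. First, does the trichotomy extend to all classes of linear neighborhood complexity? Second, what happens to coherence without closure under repetition? Our lower bound for the families $B^i$ repeats the marker columns. Alternation is unaffected by repetition, which is why Corollary 1 needs only heredity.

## A Proof of Theorem 4

If there are at least two rows and each row $a$ has distance at least $\delta_a$ from every other row, then $\mathcal H^r\ge\frac12\sum_a\delta_a$. Complementing columns does not change coherence, and repeating rows or columns does not decrease it.

*The families $T,U,S$.* Let the node $u$ have $w$ leaves below it. We claim that its row has distance at least $w/2$ from every other row.

In $T_h$ and $S_h$ this holds because distinct dyadic intervals are either disjoint, or nested with length ratio at least two. In $U_h$, the row of a non-descendant is constant on the leaves below $u$. The row of a proper descendant disagrees with that of $u$ on all leaves below the other child of $u$.

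Summing over the $h$ levels gives $\mathcal H^r\ge h2^{h-2}$. Take the largest $h$ with $2^{h+1}\le n$, and pad by repetition.

*The families $B^i$.* Put $N=(h+1)^h$ and $w_j=(h+1)^{h-1-j}$. Repeat the marker of every node of depth $j$ exactly $w_j$ times. The resulting matrix has fewer than $2N$ rows and fewer than $2N$ columns.

A key at a node $u$ of depth $j$ has $w_j-1$ keys of descendants immediately on each side. So at least $w_j$ prefixes separate it from any other key that is not in a proper descendant of $u$. The $w_j$ copies of the marker of $u$ separate it from the remaining keys. Hence

$$\mathcal H^r\ge\frac12\sum_{j=0}^{h-1}h(h+1)^jw_j\ge\frac{hN}{4}.$$

Take the largest $h$ with $2N\le n$, so that $h\in\Theta(\log n/\log\log n)$. Repeat every column $\lfloor n/(2N)\rfloor$ times and pad. The coherence is at least $hn/16$.

*Twin-width of $B^1_h$.* Contract the search tree from the bottom. A finished subtree is represented by three blocks: its keys, the prefixes that cut between its keys, and its markers. These form non-constant cells only with each other.

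At a node, absorb the children, keys and intervening prefixes from left to right into three such blocks. Absorb the node's own marker last. At any time, the non-constant cells at this node involve only the three accumulating blocks, the blocks being absorbed, and that marker. The width is therefore bounded by an absolute constant.

*Alternation in the class generated by $B^1$.* Consider a member with at most $n$ rows. We may assume that no row is repeated. Call the remaining keys of one node a *cluster*. A *gap* joins two consecutive keys of a cluster, and its length is their distance in the order of the remaining rows. The *span* of a cluster is the sum of its gap lengths.

Put $q=\lceil\sqrt{\log_2 n}\,\rceil$. Make a gap an edge if its length is at most $1/q$ times the span of its cluster. Each cluster falls into at most $q$ paths. Join the first rows of all these paths by one further path, in increasing order. The result is a spanning tree.

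A marker is crossed only by the further path, at most $2q$ times. A prefix is crossed at most once by that path. The other edges crossing a prefix are nested gaps, and the whole cluster of an inner gap lies inside each outer gap. Their lengths therefore decrease by a factor of at least $q$ at each step, so there are at most $1+\log_q n$ of them.

Thus $\operatorname{alt}\in O(q+\log_q n)=O(\log n/\log\log n)$. ∎

## B Proofs of the corollaries

*Proof of Corollary 1.* The contiguity of a graph differs from half the alternation of its adjacency matrix by at most one. Apply Theorem 1 to the class generated by the adjacency matrices. This gives the upper bounds directly.

For the lower bounds, an $n\times n$ member of this class comes from an induced subgraph on at most $2n$ vertices. Deleting and repeating rows and columns do not increase alternation. ∎

*Proof of Corollary 2.* Form a matrix with one row per point and one column per horizontal or vertical threshold. Its columns form two chains. Its twin-width is bounded in terms of $\Pi$: take a bounded-width contraction sequence of the permutation [7, 11], and apply it to the rows and to both sets of thresholds.

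An ordering of alternation $K$ gives a path of $\ell_1$-length at most $2K$. So tours have length $O(\log n)$, and by Lemma 9 they have length $O(1)$ unless these matrices contain every $S_h$.

Consider a family of nested or disjoint intervals with distinct endpoints. The order of the left endpoints and the order of the right endpoints form a $231$-avoiding permutation. Every $231$-avoiding permutation arises in this way, since its first entry is followed by all smaller entries and then by all larger ones.

Suppose that every $S_h$ is contained. Color each leaf by recording, for both of its columns, which coordinate the column comes from and whether it is complemented. There are $16$ colors, and for large $h$ some color contains the leaves of a large subdivided complete binary tree. We may therefore assume that all leaves have the same color.

One coordinate then orders the rows by the left endpoints of their dyadic intervals, and one orders them by the right endpoints, up to reversal and ties. The two coordinates are different, since nested pairs and disjoint pairs both occur. For large $h$, every finite nesting structure occurs among the dyadic intervals with all endpoints distinct. As there are only finitely many symmetries, $\Pi$ contains a symmetry of the whole class of $231$-avoiding permutations.

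Conversely, take the points $(\ell,r)$ for the dyadic intervals $[\ell,r]\subseteq[0,1]$ of the top $h$ levels. Shrink the intervals slightly, deeper ones by more, so that all endpoints are distinct. The resulting permutation avoids $231$. Up to an arbitrarily small error, the $\ell_1$-distances are $2^{-h}$ times the Hamming distances in $S_h$. By Appendix A, every tour has length $\Omega(h)=\Omega(\log n)$. ∎
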